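# Double robustness of bias-reduced cluster-robust variance estimation in fixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-reduced cluster-robust variance estimator (CR2) is built from a working model for the errors. In regressions with many fixed effects that cut across clusters, the influence of this model does not fade, and CR2 is known to be inconsistent in general. We show that it is nevertheless doubly robust. Tests based on CR2 have correct limiting size if the working model describes either the errors or the regressors of interest, provided that the two are independent. No condition on leverage or on the pattern of fixed effects is needed. In some standard designs the regressor half of the result is exact in finite samples, whatever the errors. When the working model fits neither, we bound the bias in terms of the product of the two misspecifications, and the bounds are sharp. For example, if both covariance matrices have condition number at most four relative to the working model, a nominal 5% t-test has limiting size at most 6.5% in every design.

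## 1 INTRODUCTION

Regressions on clustered data often include fixed effects of two kinds. Some are nested within clusters, such as state effects when errors are clustered by state. Others are shared across clusters, such as firm effects when errors are clustered by worker. Pustejovsky and Tipton (2018) extended the bias-reduced linearization (BRL) of Bell and McCaffrey (2002) so that it is defined for any collection of such effects. They paired the resulting variance estimator, CR2, with an approximate Hotelling's $T^2$ (AHT) test for multiple constraints.

CR2 is designed to be unbiased when the errors follow a working covariance model chosen by the analyst. Simulations find that it remains accurate when this model is wrong (Bell and McCaffrey 2002; Imbens and Kolesár 2016). The usual explanation is that the adjustment vanishes as clusters accumulate. That explanation fails when the number of shared fixed effects grows with the sample. In this case the familiar robust estimators are all inconsistent in general (Stock and Watson 2008; Cattaneo, Jansson, and Newey 2018), and BRL has been regarded as removing the bias only when the errors obey the working model (D'Adamo 2019).

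This paper asks whether the working model has to be a model for the errors at all. It does not. Each CR2 score is a bilinear form in the residualized regressor and the residualized outcome, and the matrix of that form is symmetric. The working model therefore does its job equally well if it describes the regressor. This is useful because the covariance of a regressor can be studied without looking at outcomes, and in an experiment it is known.

We develop this observation in three steps. First, we prove double robustness, exactly in some finite designs and asymptotically for arbitrary fixed effects. Second, we show that the property essentially singles out the symmetric adjustment matrices among all solutions of the BRL criterion. Third, we find the largest possible bias when both models are wrong.

Several earlier results are close to ours. Random assignment is known to protect conventional standard errors against misspecified error correlation (Barrios et al. 2012; Chetverikov et al. 2023; see also "Two Routes to Validity" 2026). Xia et al. (2026) establish a double robustness property of the classical F-test, using the same symmetry between regressor and error. Halkiewicz (2026) derives limits of HC0–HC3 for independent observations with asymptotically uniform leverage, including some heteroskedastic cases in which HC2 is consistent. Chesher and Jewitt (1987) bound the bias of robust estimators in terms of leverage, and Hansen (2022) shows that CR2 has no positive lower bound on its relative expectation over all fixed designs and error covariances. Cattaneo, Jansson, and Newey (2018), D'Adamo (2019), Kline, Saggio, and Sølvsten (2020), and Jochmans (2022) propose other estimators for many controls. These allow more general heteroskedasticity than we do, but they impose leverage or invertibility conditions and can be negative. To our knowledge, neither the double robustness of CR2 nor sharp leverage-free bounds on its bias have been given before.

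The rest of this section fixes notation. Section 2 establishes double robustness, and Section 3 treats the case where both models fail. Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Econometric framework

For clusters $i=1,\dots,m$, of sizes $n_i\le n$, let

$$y_i=R_i\beta+F_i\gamma+\epsilon_i .$$

Here $R_i$ contains the $r$ regressors of interest, and the nonrandom matrix $F_i$ contains all fixed effects and controls. Dropping the subscript denotes stacking. We write the regressors as

$$R=F\Pi+Z,$$

where $\Pi$ is nonrandom and $Z$ is a mean-zero random matrix independent of $\epsilon$. In a stratified experiment, $Z$ is the treatment indicator less the assignment probability. The distributions of $Z$ and $\epsilon$ may depend on $F$ in any way. Estimation is by ordinary least squares (OLS); weights are discussed in Section 4.2.

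### 1.2 Absorption and the CR2 estimator

Let $P$ be the orthogonal projection that absorbs $F$, and let $d$ be its rank. Write $P_{ij}$ for its blocks and $P_{i\cdot}$ for the rows of cluster $i$. Put

$$\ddot R=PZ,\qquad u=P\epsilon,\qquad G=\ddot R'\ddot R,\qquad \hat P=P-\ddot RG^{-1}\ddot R'.$$

Then $\hat\beta-\beta=G^{-1}Z'u$, and the residuals are $e=\hat P\epsilon$.

Let $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_m)$ be a positive definite working model, with $\Phi_i=D_i'D_i$. Set $\hat B_i=(\hat P\Phi\hat P)_{ii}$. The estimator of Pustejovsky and Tipton (2018) is $V^{CR2}=G^{-1}\hat SG^{-1}$, where

$$\hat S=\sum_{i=1}^m\ddot R_i'\hat A_ie_ie_i'\hat A_i\ddot R_i,\qquad \hat A_i=D_i'\,(D_i\hat B_iD_i')^{+1/2}D_i .\tag{1}$$

The superscript $+1/2$ denotes the symmetric root of the Moore–Penrose inverse. The matrix $\hat A_i$ is the same for every square factor $D_i$ of $\Phi_i$.

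For a true hypothesis $C\beta=h$, with $C$ fixed and of full row rank $q$, the Wald statistic is

$$Q=(C\hat\beta-h)'(CV^{CR2}C')^{-1}(C\hat\beta-h).$$

The AHT test refers $(\eta-q+1)Q/(\eta q)$ to $F(q,\eta-q+1)$. To define $\eta$, standardize $CV^{CR2}C'$ by the working-model variance of $C\hat\beta$. Then $q(q+1)/\eta$ is the sum of the variances of its entries, given $R$, when $\epsilon\sim N(0,\Phi)$.

We will assume that every $P_{ii}$ is invertible. This involves no loss of generality. One can express cluster $i$ in an orthonormal basis of the column space of $P_{ii}$, which discards the directions spanned by nested fixed effects. Appendix A checks that $\hat\beta$, $V^{CR2}$, and $\eta$ are unchanged. All assumptions below concern the model in this reduced form.

## 2 DOUBLE ROBUSTNESS

### 2.1 An exact result

The usual unbiasedness property of CR2 holds the regressors fixed and averages over the errors. Our first result does the reverse.

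**Theorem 1.** *Let $\Phi=I$, and let the rows of $Z$ be independent draws from a common nonsingular normal distribution. Suppose that each $P_{ii}$ is a positive multiple of the identity of a common order $k$, with $k+r\le d$. Then, whatever the distribution of $\epsilon$,*

$$\mathrm E\big(V^{CR2}\mid\epsilon,G\big)=\frac{u'u}{d}\,G^{-1}=\operatorname{Var}\big(\hat\beta\mid\epsilon,G\big).$$

The proof is in Appendix B. The design condition holds for any set of controls when clusters are single observations, in which case CR2 is HC2. It also holds for balanced panels with unit and period effects, clustered by unit. In these designs the errors may even be correlated across clusters.

### 2.2 The bias operator

For general designs, let $B_i=(P\Phi P)_{ii}$ and $A_i=D_i'(D_iB_iD_i')^{-1/2}D_i$. These are the analogues of $\hat B_i$ and $\hat A_i$ computed from the fixed effects alone, and they satisfy $A_iB_iA_i=\Phi_i$. On symmetric block-diagonal matrices, define a linear map and an inner product by

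$$(\mathcal TY)_i=A_i(PYP)_{ii}A_i,\qquad \langle X,Y\rangle=\sum_i\operatorname{tr}\big(X_iA_i^{-1}Y_iA_i^{-1}\big).$$

If the errors have covariance $\Sigma$, then $(\mathcal T\Sigma)_i$ is the covariance of $A_iu_i$. For $\Phi=I$, the construction of $\mathcal T$ parallels that of the recovery map of Petz (1986).

**Lemma 1.** *We have $\langle X,\mathcal TY\rangle=\operatorname{tr}(XPYP)$. The map $\mathcal T$ is self-adjoint, preserves the positive semidefinite order, satisfies $\mathcal T\Phi=\Phi$, and has all its eigenvalues in $[0,1]$.*

Consider one regressor, and suppose that $Z$ and $\epsilon$ have block-diagonal covariances $\Psi$ and $\Sigma$. The score $Z'u$ then has variance $\langle\Psi,\mathcal T\Sigma\rangle$, while $\sum_i(\ddot R_i'A_iu_i)^2$ has expectation $\langle\mathcal T\Psi,\mathcal T\Sigma\rangle$. The ratio of the two is

$$\rho(\Psi,\Sigma)=\frac{\langle\Psi,\mathcal T^2\Sigma\rangle}{\langle\Psi,\mathcal T\Sigma\rangle}.\tag{2}$$

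It is symmetric in its arguments, and it equals one if either is proportional to $\Phi$.

### 2.3 Hypothesis tests

We now take a sequence of models with $r$ fixed and $d\to\infty$. For some constant $K$, we assume the following.

1. $Z$ and $\epsilon$ are independent with mean zero. For all unit vectors $a$ and $c$, $\mathrm E(a'\epsilon)^4\le K$ and $\mathrm E(a'Zc)^4\le K$.
2. The eigenvalues of $\Phi$ lie in $[1/K,K]$, and $d/u'u$ and $d/\lambda_{\min}(G)$ are bounded in probability.
3. $n^2/d\to0$.

Let $\Sigma=\operatorname{Var}(\epsilon)$ and $\Psi_c=\operatorname{Var}(Zc)$. We call the errors *clustered* if the $\epsilon_i$ are independent and $\Sigma\succeq I/K$. We call the regressors *clustered* if the $Z_i$ are independent and $\Psi_c\succeq I/K$ for unit $c$. Clustered errors *follow* $\Phi$ if $\Sigma=\sigma^2\Phi$ for a scalar $\sigma^2$. Clustered regressors *follow* $\Phi$ if, for some matrix $\Gamma$, $\Psi_c=(c'\Gamma c)\Phi$ for all $c$.

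**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) If the errors follow $\Phi$, or if the regressors follow $\Phi$, then $Q$ converges in distribution to $\chi^2_q$, and the rejection rate of the AHT test converges to its nominal level.*

*(b) If the errors and the regressors are both clustered, then for each unit vector $c$,*

$$\frac{c'\hat Sc}{c'\ddot R'\Sigma\ddot Rc}-\rho(\Psi_c,\Sigma)\to0\quad\text{in probability}.$$

Appendix C proves Lemma 1 and Theorem 2. Leverages may approach one, and the fixed effects may use up almost all of the degrees of freedom. In part (a), the component that does not follow $\Phi$ need not be independent across clusters. When $r=1$, part (b) says that $\rho$ is the limiting ratio of $V^{CR2}$ to $\operatorname{Var}(\hat\beta\mid R)$.

An analyst may prefer to specify one model $\Phi$ for the errors and a different model $\Psi^0$ for the regressors. A scalar adjustment accommodates both.

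**Corollary 1.** *Let Assumptions 1–3 hold, and let $\Psi^0$ be block-diagonal with eigenvalues in $[1/K,K]$. Replace $V^{CR2}$ in $Q$ by*

$$V^*=\frac{e'\Psi^0e}{e'(\mathcal T\Psi^0)e}\;V^{CR2}.$$

*Then $Q$ converges in distribution to $\chi^2_q$ if the errors follow $\Phi$ or the regressors follow $\Psi^0$.*

### 2.4 The role of symmetry

The BRL criterion has many solutions, and the symmetric one might appear to be a matter of convenience. To see what it contributes, replace $A_i$ by any nonrandom square matrix $A_i^*$. The expectation of $\sum_i(\ddot R_i'A_i^*u_i)^2$ becomes

$$\mu^*(\Psi,\Sigma)=\sum_i\operatorname{tr}\big\{(P\Psi P)_{ii}A_i^*(P\Sigma P)_{ii}A_i^{*\prime}\big\}.$$

**Theorem 3.** *Suppose that $\mathcal T$ is invertible, and let $J_i=A_i^{1/2}B_iA_i^{1/2}$. The identities*

$$\mu^*(Y,\Phi)=\mu^*(\Phi,Y)=\operatorname{tr}(YP\Phi P)$$

*hold for all positive definite block-diagonal $Y$ if and only if, for every $i$, $A_i^*=A_i^{1/2}O_iA_i^{1/2}$ with $O_i$ orthogonal and commuting with $J_i$. In that case, if $J_i$ has distinct eigenvalues and $A_i^*+A_i^{*\prime}$ is positive definite, then $A_i^*=A_i$.*

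The proof is in Appendix D. Unbiasedness under the error model alone leaves $n_i(n_i-1)/2$ free parameters in each cluster. When the eigenvalues of $J_i$ are distinct, double robustness removes all of them, apart from signs.

## 3 BIAS WHEN BOTH MODELS ARE WRONG

We measure the departure of a covariance matrix $Y$ from the working model by

$$\Delta(Y)=\left(\frac{\langle Y,Y\rangle\langle\Phi,\Phi\rangle}{\langle Y,\Phi\rangle^2}-1\right)^{1/2}.$$

For independent observations and $\Phi=I$, this is the coefficient of variation of the variances, with observation $i$ weighted by $P_{ii}$. We say that $Y$ has relative condition number at most $\kappa$ if $t\Phi\preceq Y\preceq\kappa t\Phi$ for some $t>0$. Define

$$\rho_-(\delta)=\frac{2}{1+\sqrt{1+\delta}},\qquad\rho_+(\delta)=\frac{2}{1+\sqrt{1-\delta}}.$$

**Theorem 4.** *Let $\Psi$ and $\Sigma$ be positive definite and block-diagonal, and put $\delta=\Delta(\Psi)\Delta(\Sigma)$. Let the design and the working model be arbitrary.*

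*(a) If $\delta\le1$, then $\rho_-(\delta)\le\rho(\Psi,\Sigma)\le\rho_+(\delta)$.*

*(b) If $\Psi$ and $\Sigma$ both have relative condition number at most $\kappa\le3+2\sqrt2$, then $\delta\le(\kappa-1)^2/(4\kappa)\le1$ and*

$$\rho(\Psi,\Sigma)\ge\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

*(c) These bounds are sharp, even when $n=1$ and $\Phi=I$. Both bounds in (a) are attained for every $\delta<1$, and the bound in (b) is the infimum. For every $\delta_0>1$, the infimum of $\rho$ subject to $\delta\le\delta_0$ is zero.*

**Corollary 2.** *In the setting of Theorem 2(b), suppose that $\Delta(\Psi_c)\Delta(\Sigma)\le\delta\le1$ for all unit $c$. Then the limit superior of the rejection rate of the level-$\alpha$ AHT test is at most*

$$\Pr\{\chi^2_q>\rho_-(\delta)\,\chi^2_{q,\alpha}\},$$

*where $\chi^2_{q,\alpha}$ is the upper $\alpha$ quantile.*

Both results are proved in Appendix E. For small $\delta$, the relative bias of CR2 is at most about $\delta/4$. The conventional non-robust estimator provides a benchmark. For $\Phi=I$ and $r=1$, its sharp lower bound is $1/(1+\delta)$, which becomes the Kantorovich constant $4\kappa/(1+\kappa)^2$ in the setting of part (b). In the worst case, then, CR2 replaces $\kappa$ by $\sqrt\kappa$. Table 1 evaluates the two sets of bounds.

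**Table 1.** Worst-case limiting variance ratio and size of a 5% t-test, over all designs.

| $\kappa$ | $\delta$ | CR2 ratio | CR2 size | Conventional ratio | Conventional size |
|---|---|---|---|---|---|
| 2 | 1/8 | 0.971 | 0.053 | 0.889 | 0.065 |
| 3 | 1/3 | 0.928 | 0.059 | 0.750 | 0.090 |
| 4 | 9/16 | 0.889 | 0.065 | 0.640 | 0.117 |
| $3+2\sqrt2$ | 1 | 0.828 | 0.074 | 0.500 | 0.166 |

## 4 EXAMPLES

### 4.1 Fixed effects for groups of three

Take independent observations, one regressor, $\Phi=I$, and a fixed effect for every three observations. This is the setting of Stock and Watson (2008) with three periods. On each group, $\mathcal T$ has diagonal entries $2/3$ and off-diagonal entries $1/6$, so its eigenvalues are $1$ and $1/2$.

Suppose that the error variances in every group are $(1,1,4)$. If the regressor is homoskedastic, CR2 is consistent. The unadjusted estimator converges to $2/3$ of the true variance, and the jackknife-type estimator CR3 to $3/2$ of it. Computing CR2 without accounting for the absorbed effects also gives $2/3$.

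If the regressor has variances $(1,1,4)$ as well, then $\delta=1/2$ and

$$\rho=\frac{1+\delta/4}{1+\delta/2}=0.900.$$

The bound in Theorem 4 is $\rho_-(1/2)=0.899$, so this simple design is nearly least favorable.

### 4.2 Weighted matched pairs

Our results cover least squares with weight matrices $W_i$. One multiplies the data of cluster $i$ by $W_i^{1/2}$ and applies (1) with working model $W_i^{1/2}\Phi_iW_i^{1/2}$. This is not the weighted formula of Pustejovsky and Tipton (2018), which applies the adjustment in (1) to the untransformed residuals. The difference matters when there are cluster fixed effects.

Let each cluster be a pair with its own intercept, regressor $(1,0)'$, weights $(w_1,w_2)$, and $\Phi_i=I$. With $g_i=y_{i1}-y_{i2}$, the weighted estimator is $\hat\beta=\bar g$. The residuals are $e_i=(g_i-\bar g)v$, where $v=(w_2,-w_1)'/(w_1+w_2)$. Their working covariance is $2(1-1/m)vv'$, and the weighted score of cluster $i$ is $m^{-1}(1,-1)\hat A_ie_i$. The untransformed formula therefore gives

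$$V^{CR2}=\frac{(w_1+w_2)^2}{2(w_1^2+w_2^2)}\cdot\frac{\sum_i(g_i-\bar g)^2}{m(m-1)}.$$

The second factor is unbiased, and the first is less than one whenever $w_1\ne w_2$. The estimator is thus biased downward for every $m$, even under the working model.

It follows that Theorem 1 of Pustejovsky and Tipton (2018) does not hold for general weights. Its proof treats multiplication by a positive definite matrix as preserving a column space. Our results do not rely on that theorem, and transforming the data first removes the factor in this example.

## 5 CONCLUSION

The working model behind CR2 can be read as a model for the errors or as a model for the regressors, and either reading is enough for valid tests. In practice, this suggests choosing $\Phi$ to describe whichever is better understood, or using Corollary 1 to supply both. Moderate mistakes in both models have a bounded effect, however many fixed effects are absorbed.

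The analysis has three main limitations. First, the errors are assumed independent of the unexplained part of the regressors. Their covariance can vary with the cluster and the controls, but not with the realized treatment, so heterogeneous treatment effects are not covered in general. Second, Theorem 2 requires clusters that are small relative to $\sqrt d$ and covariance matrices with bounded eigenvalues. It says nothing about the size of the AHT test with a fixed number of clusters. Third, Theorem 4(c) shows that no lower bound in terms of $\delta$ alone is possible once $\delta>1$. We have not determined the sharp bound in terms of $\kappa$ for $\kappa>3+2\sqrt2$.

## Appendix A. Reduction to invertible diagonal blocks

Clusters with $P_{ii}=0$ contribute nothing and may be dropped. For the others, let the columns of $E_i$ be an orthonormal basis of the column space of $P_{ii}=P_{i\cdot}P_{i\cdot}'$, and let $E=\operatorname{diag}(E_i)$. Then $P=EE'P$. Hence $E'PE$ is a projection of rank $d$ with invertible diagonal blocks.

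Replace $P,Z,\epsilon,\Phi$ by $E'PE,\ E'Z,\ E'\epsilon,\ E'\Phi E$, and mark the new quantities with a bar. We have $\ddot R_i=E_i\bar{\ddot R}_i$, $e_i=E_i\bar e_i$, and $\hat B_i=E_i\bar{\hat B}_iE_i'$. Also $D_iE_i=O_i\bar D_i$ for some $O_i$ with orthonormal columns. Therefore

$$E_i'\hat A_iE_i=\bar D_i'O_i'\big(O_i\bar D_i\bar{\hat B}_i\bar D_i'O_i'\big)^{+1/2}O_i\bar D_i=\bar D_i'\big(\bar D_i\bar{\hat B}_i\bar D_i'\big)^{+1/2}\bar D_i .$$

So every score $\ddot R_i'\hat A_ie_i$ is unchanged. The same is then true of $V^{CR2}$ and $\eta$, and $\hat\beta$ is unchanged because $G$ and $Z'u$ are.

## Appendix B. Proof of Theorem 1

Identify the column space of $P$ with $\mathbb R^d$, and condition on $\epsilon$ and $G$. Then $\ddot R=\Theta G^{1/2}$, where $\Theta$ is uniformly distributed on the $d\times r$ matrices with orthonormal columns. Since $\hat\beta-\beta=G^{-1/2}\Theta'u$, its conditional mean is zero and its conditional variance is $(u'u/d)G^{-1}$.

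Write $P_{ii}=t_iI_k$. The map taking a vector of $\mathbb R^d$ to its $i$th block is $t_i^{1/2}O_i'$, where $O_i$ is $d\times k$ with orthonormal columns. These matrices satisfy $\sum_it_iO_iO_i'=I_d$.

Fix $c$, and put $x=\Theta G^{-1/2}c$ and $M=I-\Theta\Theta'$. By (1),

$$c'V^{CR2}c=\sum_it_i\{p(O_i)'u\}^2,\qquad p(O)=MO(O'MO)^{-1/2}O'x .$$

The inverse exists almost surely because $k+r\le d$.

The vector $p(O)$ depends on $O$ only through its column space. Applying an orthogonal matrix to both $O$ and $\Theta$ applies the same matrix to $p(O)$. Hence $\mathrm E\,p(O)p(O)'$ commutes with every orthogonal matrix that preserves the column space of $O$. It must therefore equal $a\,OO'+bI$, with scalars $a$ and $b$ that do not depend on $O$.

It follows that $\sum_it_i\,\mathrm E\,p(O_i)p(O_i)'$ is a multiple of $I_d$. Because $\|p(O)\|^2=\|O'x\|^2$, its trace is $\|x\|^2=c'G^{-1}c$. Thus $\mathrm E(c'V^{CR2}c\mid\epsilon,G)=(u'u/d)\,c'G^{-1}c$ for every $c$. ∎

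## Appendix C. Proofs of Lemma 1, Theorem 2, and Corollary 1

### C.1 Lemma 1

By definition,

$$\langle X,\mathcal TY\rangle=\sum_i\operatorname{tr}\{X_i(PYP)_{ii}\}=\operatorname{tr}(XPYP).$$

This is symmetric in $X$ and $Y$, and it equals $\|PYP\|_F^2$ when $X=Y$. So $\mathcal T$ is self-adjoint with nonnegative eigenvalues. It plainly preserves the semidefinite order, and $A_iB_iA_i=\Phi_i$ gives $\mathcal T\Phi=\Phi$.

If $-t\Phi\preceq Y\preceq t\Phi$, the same bounds therefore hold for every $\mathcal T^jY$. Hence no eigenvalue exceeds one. ∎

### C.2 Moment bounds

From here on, $K$ denotes a constant that may change from line to line. The norm $\|\cdot\|$ of a matrix is the operator norm. Call a random vector $w$ *regular* if $\mathrm E(a'w)^4\le K\|a\|^4$ for all $a$. For regular $w$ and $\tilde w$, possibly dependent, and nonrandom $Y$,

$$\mathrm E\|Yw\|^4\le K\|Y\|_F^4,\qquad \mathrm E(w'Y\tilde w)^2\le K\operatorname{rank}(Y)\|Y\|_F^2.\tag{A1}$$

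For the first bound, apply the triangle inequality in $L^2$ to the squared coordinates of $Yw$. For the second, apply it to the singular value expansion of $Y$, and use Cauchy–Schwarz.

If $w$ also has independent mean-zero cluster blocks and $Y$ is symmetric, then

$$\operatorname{Var}(w'Yw)\le Kn\|Y\|_F^2.\tag{A2}$$

Indeed, the terms $w_i'Y_{ij}w_j$ with $i\le j$ are uncorrelated, and (A1) applies to each.

Let $b_i=\operatorname{tr}P_{ii}\le n$, so that $\sum_ib_i=d$. Let $\Xi_i=P_{ii}^{-1/2}\ddot R_i$. The matrix $P_{ii}^{-1/2}P_{i\cdot}$ has orthonormal rows, so (A1) gives

$$\mathrm E\|\ddot R_i\|_F^4+\mathrm E\|u_i\|^4\le Kb_i^2,\qquad \mathrm E\|\Xi_i\|_F^4\le Kn^2.\tag{A3}$$

Finally, $\hat A_i\hat B_i\hat A_i$ equals $D_i'JD_i$ for an orthogonal projection $J$, and $P_{ii}\preceq KB_i$. Therefore

$$\hat A_i\hat B_i\hat A_i\preceq\Phi_i=A_iB_iA_i,\qquad\|A_iP_{ii}^{1/2}\|\le K.\tag{A4}$$

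### C.3 Removing the effect of estimating $\beta$

Fix a unit vector $c$, and let $x=\ddot Rc$. Put $s_i=x_i'\hat A_ie_i$ and $\tilde s_i=x_i'A_iu_i$. We show that

$$c'\hat Sc=\sum_is_i^2=\sum_i\tilde s_i^2+o_p(d).\tag{A5}$$

Regard a vector indexed by cluster $i$ as a full-length vector, padded with zeros. Then $s_i-\tilde s_i=a_i'\epsilon$, where

$$a_i=\hat P\hat A_ix_i-PA_ix_i$$

depends only on $Z$.

Let $\ell_i=\|\Xi_i\|_F^2/\lambda_{\min}(G)$. For any $w$ supported on cluster $i$,

$$\|(\hat P-P)w\|^2=w'\ddot R_iG^{-1}\ddot R_i'w\le\ell_i\|Pw\|^2.\tag{A6}$$

By Assumption 2, $\|\Phi^{1/2}\hat Pw\|$ therefore differs from $\|\Phi^{1/2}Pw\|$ by at most $\theta_i\|\Phi^{1/2}Pw\|$, where $\theta_i=K\ell_i^{1/2}$.

Suppose first that $\theta_i\le1/2$. Then

$$(1-\theta_i)^2B_i\preceq\hat B_i\preceq(1+\theta_i)^2B_i .$$

The inverse square root reverses the semidefinite order (Bhatia 1997, ch. V), so

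$$(1+\theta_i)^{-1}A_i\preceq\hat A_i\preceq(1-\theta_i)^{-1}A_i .$$

Thus $\hat A_i-A_i=2\theta_iA_i^{1/2}YA_i^{1/2}$ for some $Y$ with $\|Y\|\le1$. Write

$$a_i=(\hat P-P)\hat A_ix_i+P(\hat A_i-A_i)x_i .$$

By (A6), $B_i\preceq4\hat B_i$, and (A4), the first term has squared norm at most $K\ell_i\|x_i\|^2$. By (A4), the second has squared norm at most

$$4\theta_i^2\,\|P_{ii}^{1/2}A_iP_{ii}^{1/2}\|\;x_i'A_ix_i\le K\ell_i\,b_i^{1/2}\,\|x_i\|\,\|\Xi_i\|_F .$$

Suppose instead that $\theta_i>1/2$. Then (A4) bounds both $\|\hat P\hat A_ix_i\|$ and $\|PA_ix_i\|$ by $K\|x_i\|$. Since $\ell_i$ is bounded below in this case, $\|a_i\|^2\le K\ell_i\|x_i\|^2$.

In both cases,

$$\lambda_{\min}(G)\,\|a_i\|^2\le K\big(\|\Xi_i\|_F^2\|x_i\|^2+b_i^{1/2}\|\Xi_i\|_F^3\|x_i\|\big).$$

By (A3) and Hölder's inequality, the right side has expectation at most $Kn^{3/2}b_i$. So $\sum_i\|a_i\|^2=O_p(n^{3/2})$.

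Now $\mathrm E\{(a_i'\epsilon)^2\mid Z\}\le K\|a_i\|^2$, which gives $\sum_i(s_i-\tilde s_i)^2=O_p(n^{3/2})=o_p(d)$. Similarly, $\mathrm E(\tilde s_i^2\mid Z)\le K\|x_i\|^2$ gives $\sum_i\tilde s_i^2=O_p(d)$. Cauchy–Schwarz now yields (A5).

### C.4 Concentration

Because $A_i$ is symmetric, $\tilde s_i$ is symmetric in $Zc$ and $\epsilon$. Let $w$ be either of these two vectors, assumed clustered with covariance $\Omega$, and let $\tilde w$ be the other. Put $g_i=A_iP_{i\cdot}\tilde w$, which is regular by (A4). Then

$$\sum_i\tilde s_i^2=w'Yw,\qquad Y=P\operatorname{diag}(g_ig_i')P .$$

The conditional mean of this sum given $\tilde w$ is $\operatorname{tr}(Y\Omega)=\tilde w'P(\mathcal T\Omega)P\tilde w$. By (A1),

$$\mathrm E\|Y\|_F^2=\sum_{i,j}\mathrm E(g_i'P_{ij}g_j)^2\le Kn\|P\|_F^2=Knd .$$

By (A2), the conditional variance is therefore $O_p(n^2d)=o_p(d^2)$. Together with (A5), this proves

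$$c'\hat Sc=\tilde w'P(\mathcal T\Omega)P\tilde w+o_p(d).\tag{A7}$$

Suppose that both components are clustered, and take $w=\epsilon$. The matrices $P\Sigma P$ and $P(\mathcal T\Sigma)P$ have rank at most $d$ and bounded norm. Applying (A2) to $Zc$ gives

$$c'\hat Sc=\langle\Psi_c,\mathcal T^2\Sigma\rangle+o_p(d),\qquad c'\ddot R'\Sigma\ddot Rc=\langle\Psi_c,\mathcal T\Sigma\rangle+o_p(d).\tag{A8}$$

Both leading terms lie between $d/K$ and $Kd$. Part (b) of Theorem 2 follows.

### C.5 The Wald statistic

Let $U=Z'P\epsilon$. If the errors are clustered, condition on $Z$. Otherwise the regressors are clustered, and we condition on $\epsilon$. Let $S$ be the conditional variance of $U$. The eigenvalues of $S/d$ are bounded away from zero and infinity in probability.

Conditionally, $U$ is a sum of independent mean-zero vectors, namely $\ddot R_i'\epsilon_i$ or $Z_i'u_i$. By (A3), the sum of their fourth moments is $O_p(\sum_ib_i^2)=O_p(nd)=o_p(d^2)$. Lyapunov's theorem shows that $S^{-1/2}U$ is conditionally asymptotically standard normal.

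Let $Q^\circ$ be the Wald statistic with $S$ in place of $\hat S$. When we condition on $Z$, the matrix $G$ is fixed. When we condition on $\epsilon$, (A2) gives $G=\mathrm EG+o_p(d)$, so $G$ can be replaced by a nonrandom matrix. In either case $Q^\circ\to\chi^2_q$ in distribution.

Now suppose that the clustered component follows $\Phi$, and condition on the other one. Then $\mathcal T\Omega=\Omega$, and the leading term of (A7) is $c'Sc$. By polarization, $\hat S=S+o_p(d)$. Hence $Q=Q^\circ+o_p(1)$.

### C.6 The degrees of freedom

Apply the last conclusion with artificial errors $\epsilon\sim N(0,\Phi)$, independent of $Z$. It shows that the standardized version of $CV^{CR2}C'$ converges in probability to $I_q$.

Given $Z$, each entry $f$ of the difference is a polynomial of degree at most two in normal variables. Such polynomials satisfy $\mathrm Ef^4\le K(\mathrm Ef^2)^2$ with an absolute constant (Janson 1997, ch. 5). By the Paley–Zygmund inequality,

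$$\Pr\{f^2\ge\tfrac12\mathrm E(f^2\mid Z)\mid Z\}\ge\frac1{4K}.$$

Convergence of $f$ to zero therefore forces $\mathrm E(f^2\mid Z)\to0$ in probability. Hence $\eta\to\infty$, and the AHT critical value for $Q$ tends to $\chi^2_{q,\alpha}$. This argument uses only Assumptions 1–3, and it completes the proof of Theorem 2. ∎

### C.7 Corollary 1

The matrices $\Psi^0$ and $\mathcal T\Psi^0$ lie between fixed positive multiples of $I$. Also $\|e-u\|^2=O_p(1)$, because $u-e$ is a rank-$r$ projection of $\epsilon$ determined by $Z$. So $e$ may be replaced by $u$ in the scalar factor.

If the errors follow $\Phi$, then (A2) and Lemma 1 show that the numerator and denominator of the factor both equal $\sigma^2\langle\Psi^0,\Phi\rangle+o_p(d)$. The factor tends to one, and Theorem 2(a) applies.

If the regressors follow $\Psi^0$, then (A7) gives $\hat S=\{u'(\mathcal T\Psi^0)u\}\Gamma+o_p(d)$. Multiplying by the factor gives $(u'\Psi^0u)\Gamma+o_p(d)$. The leading term is $\operatorname{Var}(U\mid\epsilon)$, so the argument of Section C.5, conditional on $\epsilon$, applies. ∎

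## Appendix D. Proof of Theorem 3

Let $X=\operatorname{diag}(A_i^*B_iA_i^{*\prime})$. Then $\mu^*(Y,\Phi)=\langle Y,\mathcal TX\rangle$. This equals $\langle Y,\mathcal T\Phi\rangle$ for all $Y$ exactly when $X=\Phi$, because $\mathcal T$ is invertible. In the same way, the identity for $\mu^*(\Phi,Y)$ is equivalent to $A_i^{*\prime}B_iA_i^*=\Phi_i$ for all $i$.

Drop the subscript and write $A^*=A^{1/2}OA^{1/2}$. Since $\Phi=A^{1/2}JA^{1/2}$, the two conditions become

$$OJO'=J,\qquad O'JO=J .$$

They imply that $O$ is invertible and that $O'=J^{-1}O^{-1}J=JO^{-1}J^{-1}$. So $O$ commutes with $J^2$, and hence with its positive square root $J$. It follows that $O'=O^{-1}$. The converse is immediate.

If $J$ has distinct eigenvalues, then $O$ is diagonal with entries $\pm1$ in an eigenbasis of $J$. Positive definiteness of $A^*+A^{*\prime}$ then forces $O=I$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 2

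### E.1 The bounds

Rescale the inner product so that $\langle\Phi,\Phi\rangle=1$. Rescale $\Psi$ and $\Sigma$ so that $\Psi=\Phi+X$ and $\Sigma=\Phi+Y$, with $X$ and $Y$ orthogonal to $\Phi$. The norms of $X$ and $Y$ are then $\Delta(\Psi)$ and $\Delta(\Sigma)$. For any $t$, Lemma 1 gives

$$\langle\Psi,\mathcal T^2\Sigma\rangle-t\langle\Psi,\mathcal T\Sigma\rangle=1-t+\langle X,(\mathcal T^2-t\mathcal T)Y\rangle.\tag{A9}$$

For $\lambda\in[0,1]$, we have $-t^2/4\le\lambda^2-t\lambda\le\max(0,1-t)$. So whenever $1-t\le t^2/4$, the last term of (A9) is at most $\delta t^2/4$ in absolute value.

The value $t=\rho_-(\delta)$ solves $1-t=\delta t^2/4$. Since $\delta\le1$, the condition $1-t\le t^2/4$ holds, and (A9) is nonnegative. The value $t=\rho_+(\delta)\ge1$ solves $t-1=\delta t^2/4$, so (A9) is nonpositive. As $\langle\Psi,\mathcal T\Sigma\rangle>0$, part (a) follows.

For part (b) we use the standard proof of the Kantorovich inequality. If $\Phi\preceq\Sigma\preceq\kappa\Phi$, then $\langle\Sigma-\Phi,\kappa\Phi-\Sigma\rangle\ge0$. With $\mu=\langle\Sigma,\Phi\rangle$, this gives

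$$1+\Delta(\Sigma)^2\le\frac{(1+\kappa)\mu-\kappa}{\mu^2}\le\frac{(1+\kappa)^2}{4\kappa}.$$

The same holds for $\Psi$. Hence $\delta\le(\kappa-1)^2/(4\kappa)$, which is at most one when $\kappa\le3+2\sqrt2$. Substituting this value into the decreasing function $\rho_-$ gives the stated bound.

### E.2 Sharpness

Take $n=1$ and $\Phi=I$. Let $L$ be a power of two, and let $H$ be an orthogonal matrix of order $L$ with entries $\pm L^{-1/2}$. Fix $\lambda\in[0,1]$ and a multiple $p\in(0,1)$ of $1/L$.

Let $\Lambda$ be diagonal, with $pL$ entries equal to $(1-\sqrt\lambda)p+\sqrt\lambda$ and the rest equal to $(1-\sqrt\lambda)p$. These entries have mean $p$ and variance $\lambda p(1-p)$. With $\Upsilon=(\Lambda-\Lambda^2)^{1/2}$, set

$$P=\begin{pmatrix}H\Lambda H'&H\Upsilon H'\\H\Upsilon H'&H(I-\Lambda)H'\end{pmatrix}.$$

This is an orthogonal projection, so it arises from some matrix of controls $F$.

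Let $f$ be the diagonal indicator of the first $L$ observations. The diagonal entries of $P$ are $p$ on the first half and $1-p$ on the second. Those of $PfP$ are $p^2+\lambda p(1-p)$ and $(1-\lambda)p(1-p)$, respectively. Consequently,

$$\langle f,I\rangle=p\langle I,I\rangle,\qquad\mathcal T(f-pI)=\lambda(f-pI).$$

Take $p=1/2$ and $\delta<1$, and set

$$\Psi=I+\sqrt\delta\,(2f-I),\qquad\Sigma=I\pm\sqrt\delta\,(2f-I).$$

Then $\rho=(1\pm\delta\lambda^2)/(1\pm\delta\lambda)$. With the plus sign and $\lambda=\rho_-(\delta)/2$, this equals $\rho_-(\delta)$. With the minus sign and $\lambda=\rho_+(\delta)/2$, it equals $\rho_+(\delta)$.

For part (b), take $\Psi=\Sigma=I+(\kappa-1)f$ and let $p\to1/(1+\kappa)$. Then $\delta\to(\kappa-1)^2/(4\kappa)$, and the same choice of $\lambda$ approaches the bound.

Finally, let $\delta_0>1$. Give the design above $\Psi=\Sigma=f+\tau I$. Append $2L'$ observations on which $P=I$. Half of these have variances $(\Psi_i,\Sigma_i)=(1,\tau)$, and half have $(\tau,1)$. As $\tau\to0$,

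$$\rho\to\frac{p+\lambda^2(1-p)}{p+\lambda(1-p)},$$

whatever the value of $L'$. This limit can be made arbitrarily small by taking $\lambda$ small and then $p$ small. Meanwhile $\delta\to1$ as $\tau\to0$ and $L'\to\infty$. This proves part (c).

Repeating any of these designs block-diagonally leaves $\rho$ and $\delta$ unchanged. With normal $Z$ and $\epsilon$, the repetitions satisfy Assumptions 1–3, so the extremes also occur as limits in Theorem 2(b). ∎

### E.3 Corollary 2 and the benchmark

By (A8), polarization, and Theorem 4(a), we have $\hat S\succeq\{\rho_-(\delta)-o_p(1)\}\ddot R'\Sigma\ddot R$. Hence

$$Q\le\frac{Q^\circ}{\rho_-(\delta)-o_p(1)}.$$

Sections C.5 and C.6 give the limits of $Q^\circ$ and of the critical value, which proves the corollary. ∎

For the benchmark in Table 1, take $\Phi=I$ and $r=1$. By (A2), the conventional estimator $\{e'e/(d-1)\}G^{-1}$ has limiting variance ratio

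$$\frac{\operatorname{tr}(P\Psi)\operatorname{tr}(P\Sigma)}{d\,\operatorname{tr}(\Psi P\Sigma P)}=\frac1{1+\langle X,\mathcal TY\rangle},$$

in the normalization of Section E.1. This is at least $1/(1+\delta)$, with equality in the designs of Section E.2 when $\lambda=1$ and $\Psi=\Sigma$.
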